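# A counting proof of the mixed strengthened comb inequalities for open vehicle routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *mixed strengthened comb* inequalities of Letchford, Lysgaard and Eglese are cutting planes for the *capacitated open vehicle routing problem* (COVRP). Their validity was established by integer rounding, using six groups of constraints and a lemma derived from the capacity and balancing inequalities. In this paper, we prove the same theorem by counting the arcs of a feasible solution in the direction of travel. No auxiliary lemma or balancing inequality is needed, and each sending or receiving tooth is handled by a single cut. The proof also shows that, when the other hypotheses are kept, a sending tooth and a receiving tooth may intersect arbitrarily.

**Keywords:** vehicle routing; comb inequalities; valid inequalities

## Introduction

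In an *open* vehicle routing problem, a route finishes at its last customer. Its two ends therefore play different roles, even when travel costs are symmetric, and there are valid inequalities that distinguish arcs leaving the depot from arcs entering it. The mixed strengthened comb inequalities of Letchford *et al* (2007) are of this kind.

Comb inequalities were developed for the travelling salesman problem (TSP) by Chvátal (1973) and Grötschel and Padberg (1979). Laporte and Nobert (1983) carried them over to vehicle routing, Cornuéjols and Harche (1993) studied the possible positions of the depot, and Lysgaard *et al* (2004) gave the *strengthened* comb inequalities. For the open problem, Letchford *et al* (2007) added *sending* and *receiving* teeth. Their Chvátal–Gomory derivation is the only earlier validity proof for this class that we know of.

In this paper, we give a simpler proof. The variables of the model do not record the direction in which a vehicle passes between two customers, but a feasible solution does. Once this direction is used, a sending tooth needs only one observation: a vehicle that visits the part of the tooth inside the handle must leave that part again.

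The other ingredients are known. Summing over the teeth and appealing to parity is the standard argument for TSP combs in cut form. The three-part count that we use for normal teeth is the one behind the *dominoes* of Letchford (2000); see Finet and Drouin-Touchette (2026, Section 3.1) for a recent account. Letchford *et al* (2007) themselves point out that the COVRP can be viewed as a directed problem. Our contribution is the treatment of sending and receiving teeth, which brings the whole theorem within this elementary argument.

The next section fixes the notation and states the theorem. The following section gives the proof, compares it with the original and draws one further consequence. We close with some brief remarks.

## Formulation and valid inequalities

### Formulation

Let $V=\{0,\ldots,n\}$, where $0$ is the depot, and let $V_c=V\setminus\{0\}$ be the set of customers. Customer $j$ has demand $q_j$, with $0<q_j\leqslant Q$. A feasible solution consists of $K$ non-empty routes starting at the depot. Every customer is visited exactly once, and the total demand on each route is at most $Q$.

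A solution is encoded by binary variables. We have $x_{jl}=1$ if customers $j$ and $l$ are consecutive on a route, in either order, $y_{0j}=1$ if $j$ is first on its route, and $y_{j0}=1$ if $j$ is last. An inequality is *valid* if every feasible solution satisfies it. (Appendix A checks that the integer program of Letchford *et al* (2007) has no other solutions. This is not used in the proof.)

For $X\subseteq V_c$, let $x(E(X))$ be the sum of the $x$ variables with both ends in $X$, and put

$$y^-(X)=\sum_{j\in X}y_{0j},\qquad y^+(X)=\sum_{j\in X}y_{j0},\qquad k(X)=\Big\lceil \sum_{j\in X}q_j\big/Q\Big\rceil .$$

### Mixed strengthened comb inequalities

A comb consists of a *handle* $H\subset V_c$ and *teeth* $T_1,\ldots,T_t\subset V$. Each tooth splits $V$ into three parts,

$$A_i=T_i\cap H,\qquad B_i=T_i\setminus H,\qquad C_i=V\setminus T_i,$$

and we write $T_i'=T_i\setminus\{0\}$. The indices of the teeth are partitioned into sets $\mathscr N,\mathscr D,\mathscr S,\mathscr R$, with $0\notin T_i$ exactly when $i\in\mathscr N$. Teeth indexed by $\mathscr N\cup\mathscr D$ are called *normal*, those indexed by $\mathscr S$ *sending*, and those indexed by $\mathscr R$ *receiving*. Define

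$$
\gamma_i=\begin{cases}
k(A_i)+k(B_i)+k(T_i) & \text{if } i\in\mathscr N,\\
k(A_i)+k(V\setminus B_i)+k(C_i) & \text{if } i\in\mathscr D,\\
k(A_i)+2 & \text{if } i\in\mathscr S\cup\mathscr R.
\end{cases}
$$

**Theorem 1** (Letchford *et al*, 2007) *Suppose that*

- *(i) $A_i$ and $B_i$ are non-empty for every $i$;*
- *(ii) for $i\neq j$, the set $T_i\cap T_j$ is contained in $H$ or is disjoint from $H$;*
- *(iii) $\sum_i\gamma_i$ is odd.*

*Then the following inequality is valid for the COVRP:*

$$
\begin{aligned}
x(E(H))+\sum_{i=1}^t x(E(T_i'))&+\sum_{i\in\mathscr D\cup\mathscr S}y^+(T_i')+\sum_{i\in\mathscr D\cup\mathscr R}y^-(T_i')\\
&\leqslant |H|+\sum_{i=1}^t|T_i|+|\mathscr D|(K-1)-\Big\lceil\frac12\sum_{i=1}^t\gamma_i\Big\rceil .
\end{aligned}\tag{1}
$$

## The counting argument

### Proof of Theorem 1

Fix a feasible solution. Direct each route in the order of travel, and close it with an arc back to the depot. For $X,Y\subseteq V$, let $z(X,Y)$ be the number of arcs with tail in $X$ and head in $Y$, and let $d(X)=z(X,V\setminus X)$. A closed route enters a set as often as it leaves it. Also, at least $k(X)$ routes visit a set $X$ of customers, and each must leave it. Hence

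$$d(X)=d(V\setminus X)\geqslant k(X)\qquad(X\subseteq V_c).\tag{2}$$

We first read (1) as a count of arcs. The terms on its left belonging to $T_i$ add up to $z(T_i,T_i)$ for a normal tooth, $z(T_i',T_i)$ for a sending tooth and $z(T_i,T_i')$ for a receiving tooth. Each customer has one incoming and one outgoing arc, and the depot has $K$ of each. So these terms total $|T_i|-p_i$, plus $K-1$ if $i\in\mathscr D$, where

$$
p_i=\begin{cases}
d(T_i) & \text{if } T_i \text{ is normal},\\
1+z(T_i',C_i) & \text{if } T_i \text{ is sending},\\
1+z(C_i,T_i') & \text{if } T_i \text{ is receiving}.
\end{cases}
$$

Likewise $x(E(H))=|H|-d(H)$. Since $d(H)$ and the $p_i$ are integers, (1) is equivalent to

$$2d(H)+2\sum_i p_i\geqslant\sum_i\gamma_i.\tag{3}$$

Let $c_i$ be the number of arcs between $A_i$ and $B_i$, in either direction. We claim that $c_i+2p_i\geqslant\gamma_i$.

- If $T_i$ is normal, then $c_i+2p_i$ counts the arcs joining two different parts of the partition $A_i,B_i,C_i$. It therefore equals $d(A_i)+d(B_i)+d(C_i)$. This is at least $\gamma_i$ by (2), applied to the two parts without the depot and to the complement of the third.
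- If $T_i$ is sending, every arc leaving $A_i$ goes to $B_i$ or to $C_i$. As $A_i\subseteq T_i'$, we get $c_i+2p_i\geqslant d(A_i)+2\geqslant\gamma_i$. If $T_i$ is receiving, count the arcs entering $A_i$ instead.

Finally, every arc counted by $c_i$ is one of the $2d(H)$ arcs with exactly one end in $H$. No arc is counted by two teeth, since their intersection would then meet both $H$ and $V\setminus H$, contrary to (ii). Thus $\sum_i c_i\leqslant 2d(H)$, and summing the claim over $i$ gives (3). □

### Comparison with the rounding proof

Letchford *et al* (2007) begin with a lemma giving three inequalities for sets that contain the depot. One comes from the capacity inequalities. The other two come from the balancing inequalities, which they obtain from the conditions of Ford and Fulkerson (1962) for a mixed graph to be Eulerian. They then add six groups of constraints, including three inequalities for every tooth, collect the coefficients of the $x$, $y^+$ and $y^-$ variables, and round.

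In the proof above, (2) is the only bound applied to any set. The classes $\mathscr N$ and $\mathscr D$ form one case, because they differ only in which part holds the depot. A sending or receiving tooth uses (2) once, on $A_i$. All that remains of the balancing inequalities is the fact that a number of arcs is non-negative. The rounding proof does have the merit of displaying explicit Chvátal–Gomory multipliers, but these are not part of the theorem.

### Overlapping teeth

Conditions (i) and (iii) were not used. Keeping track of directions also allows us to weaken (ii).

**Proposition 1** *Inequality (1) remains valid if condition (ii) of Theorem 1 is waived for pairs consisting of one sending tooth and one receiving tooth, and is retained for all other pairs.*

**Proof** For a sending tooth, the claim used only the arcs from $A_i$ to $B_i$, so we may redefine $c_i=z(A_i,B_i)$. For a receiving tooth, we may similarly take $c_i=z(B_i,A_i)$. An arc leaving $H$ is now counted only by normal or sending teeth, and an arc entering $H$ only by normal or receiving teeth. Condition (ii) holds within each of these two families, so again $\sum_i c_i\leqslant 2d(H)$. The rest of the proof is unchanged. □

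The original multipliers do not give this extension. Suppose that an edge between two customers has exactly one end in $H$, and lies in one sending tooth, one receiving tooth and no other. Its coefficient in the original sum is $3$, which becomes $1$ after halving and rounding down. Its coefficient in (1) is $2$.

## Conclusion

The mixed strengthened comb inequalities follow from one property of feasible solutions: a set $X$ of customers is entered, and left, at least $k(X)$ times. A normal tooth applies this property to three cuts, and a sending or receiving tooth applies it to one.

We have not investigated whether the additional overlaps allowed by Proposition 1 give stronger bounds in a branch-and-cut algorithm. This could be a topic for future work.

## Appendix A

For completeness, we check that every solution of the integer program of Letchford *et al* (2007) encodes a set of routes, so that Theorem 1 applies to its integer polyhedron. Let $\bar\delta(X)$ be the set of edges between $X$ and $V_c\setminus X$. The program requires binary variables, the equations $y^-(V_c)=y^+(V_c)=K$, and

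$$x(\bar\delta(\{j\}))+y_{0j}+y_{j0}=2\qquad(j\in V_c),\tag{A.1}$$

$$x(\bar\delta(X))+y^-(X)+y^+(X)\geqslant 2k(X)\qquad(X\subseteq V_c,\ |X|\geqslant2),\tag{A.2}$$

$$x(\bar\delta(X))+y^+(X)\geqslant y^-(X)\qquad(X\subseteq V_c,\ |X|\geqslant2).\tag{A.3}$$

Let $X$ be the vertex set of a component of the graph on $V_c$ formed by the edges with $x_e=1$. By (A.1), the component is a path or a cycle, and (A.2) excludes a cycle. Hence $y^-(X)+y^+(X)=2$, with one depot arc at each end of the path.

If $|X|=1$, then $y^-(X)=y^+(X)=1$ and the demand is at most $Q$. Otherwise, (A.2) gives $k(X)=1$ and (A.3) gives $y^+(X)\geqslant y^-(X)$. Since $y^+$ and $y^-$ both sum to $K$ over the components, we must have $y^+(X)=y^-(X)=1$ for every component. The components are therefore $K$ feasible routes.
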